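\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Reading a random DNA molecule without observing the fork:\\ a modulated force and one bit per unzipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the birth and death model of DNA unzipping, the bases are usually inferred from the trajectory of the opening fork. We show that this trajectory is not needed if the force may vary with time. Each unzipping receives $O(\log M)$ force pulses, of any fixed amplitude and time scale, and returns one bit: whether the molecule is broken at a prescribed time. With high probability, polynomially many such bits determine all $M$ bases, in polynomial time. We assume that the bases form a Markov chain with transition probabilities bounded below, that the first two are known, that the force between pulses opens the molecule in polynomial mean time, and that the binding energies satisfy two non-degeneracy conditions, which hold for the measured values. The modulation cannot be dropped. For a uniformly random molecule, $\exp(M^{1/13})$ exact rupture times at constant forces, even adaptively chosen, identify only a fraction $1/4+o(1)$ of the bases.
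\end{abstract}

\section{Introduction}

\subsection{The physical approach}

When the two strands of a DNA molecule are pulled apart, the boundary between the open and the closed base pairs, called the fork, moves at random. Its rates depend on the bases, so one may hope to read the molecule by following it. The difficulty was identified early by Viovy et al.\ \cite{Viovy} and by Thompson and Siggia \cite{TS}. The fork is seen only through the extension of the open strands, whose thermal fluctuations grow with their length. On a long molecule they hide the individual steps, which are also too fast for the instruments \cite{BCMM}.

We ask what can be done if the fork is not observed at all. One event remains visible whatever the resolution: the final separation of the strands, which we call the rupture. The experimenter also keeps control of the force. We show that these two resources are enough.

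\subsection{The model}

We use the continuous time model of \cite{BCMM,AD}. The molecule is $b=(b_1,\dots,b_M)\in\{A,T,C,G\}^M$, and we put $m=M-1$. Given constants $r,\beta>0$, binding energies $g_0$ and a stretching energy $g_1(f)\in[0,\infty]$, let
\[
\lambda(\alpha,\alpha')=re^{-\beta g_0(\alpha,\alpha')},\qquad \lambda_x=\lambda(b_x,b_{x+1}),\qquad \mu(f)=re^{-\beta g_1(f)}\in[0,r].
\]
The fork starts from $1$. It jumps from $x$ to $x+1$ at rate $\lambda_x$ and, if $x\ge2$, from $x$ to $x-1$ at rate $\mu(f)$, where $f$ is the current force. It is stopped at the \emph{rupture time} $\tau$, when it reaches $M$. Different unzippings of the same molecule are independent given $b$ and the forces. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme values of $\lambda(\cdot,\cdot)$.

Our positive result uses three hypotheses.
\begin{itemize}
\item[(H1)] For each $\alpha$, the map $\alpha'\mapsto g_0(\alpha,\alpha')$ is injective.
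\item[(H2)] The function $\lambda(\alpha,\alpha')$ is not the sum of a function of $\alpha$ and a function of $\alpha'$.
\item[(H3)] There are $p\ge1$ and $\eta>0$ such that $\Pp(b_x=\alpha\mid b_1,\dots,b_{x-1})$ is at least $\eta$ and depends only on $x$, $\alpha$ and the $p$ preceding bases.
\end{itemize}
The measured energies (see \cite{AD}) satisfy (H1). They satisfy (H2) at every temperature, because $g_0(A,A)=g_0(T,T)=1.78$ exceeds both $g_0(A,T)=1.55$ and $g_0(T,A)=1.06$. Hypothesis (H3) covers uniform molecules and Markov models with positive transitions. It also covers an \emph{arbitrary} sequence in which each base has been independently replaced by a uniform one with probability $4\eta$.

We now describe the experiment. Fix a force $f$, a time scale $\Delta>0$, an exponent $a\ge1$, and a \emph{pulse}, that is, a force profile $\varphi$ on $[0,1]$ with $\mu\circ\varphi$ piecewise continuous. We only require that
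\[
\mu':=\int_0^1\mu(\varphi(s))\,ds\quad\text{differs from}\quad\mu:=\mu(f).
\]
The pulse may be smooth, its amplitude small, and $\Delta$ large. Given an odd integer $n$, a \emph{modulated unzipping} goes as follows. Draw independently two exponential times $\sigma,\sigma'$ of mean $M^a$, and times $t_1,\dots,t_n$ uniform on $[\Delta,2\Delta]$.
\begin{enumerate}
\item Apply $f$ during a time $\sigma$.
\item Run $n$ stages of lengths $t_1,\dots,t_n$. Apply $f$ during the odd stages. During an even stage $j$, apply the stretched pulse $s\mapsto\varphi(s/t_j)$.
\item Apply $f$ during a time $\sigma'$. Record $Z=1$ if the molecule is not yet broken, and $Z=0$ otherwise.
\end{enumerate}
The force is programmed in advance, and there is no feedback.

\subsection{Earlier results}

Baldazzi, Cocco, Marinari and Monasson \cite{BCMM} introduced the Bayesian reconstruction of $b$ from trajectories; see also \cite{CM}. They named the limited resolution in time and space as obstacles, and suggested that a time-dependent force could improve the prediction. The effects of finite bandwidth and of strand fluctuations were then studied by analytical and numerical methods in \cite{BBCMM}. Andreoletti and Diel \cite{AD} proved that, with exactly observed trajectories, the error probability decreases exponentially in the number of unzippings. They also took up the physicists' question of how the force should be chosen, and proposed forces which depend on the site occupied by the fork. All these methods use a measurement of the position.

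The recovery of a potential from rupture times was studied for diffusions by Bal and Chou \cite{BC}, who found it severely ill-posed. Fok and Chou \cite{FC} showed that combining several static forces allows more parameters to be fitted. In control theory, Sontag, Wang and Megretski \cite{SWM} proved that a generic bilinear system is identified by pulses of varying widths and not by constant inputs. Their theorem concerns exact data and generic matrices, and gives no bound on the number of experiments. We know of no earlier polynomial bound for reading a molecule without measuring the position of the fork.

\subsection{Main results and method}

Let $\bar\tau(b)$ be the mean rupture time of $b$ at the constant force $f$.

\begin{theorem}\label{main}
Assume (H1)--(H3), and fix $f,\varphi,\Delta,a$ as above. There is a constant $K$ such that the following holds for $M$ large. For some $n\le K\log M$ and $R\le M^K$, an estimator $\hat b$ based on $b_1,b_2$ and on the data $(t_1,\dots,t_n,Z)$ of $R$ modulated unzippings satisfies
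\[
\Pp(\hat b\ne b)\le \frac1M+\Pp\big(\bar\tau(b)>M^a\big).
\]
It is computed by polynomially many arithmetic operations and singular value decompositions of matrices of polynomial size. The estimator and $K$ depend on the law of $b$ only through $p$ and $\eta$.
\end{theorem}

The last probability is zero for $a=3$ if $\mu\le\lambda_{\min}$. For i.i.d.\ bases it is $O(M^{-2})$, for a suitable $a$, at every force above the critical one, that is, when $g_1(f)>\E g_0(b_1,b_2)$. Both facts are checked in Section \ref{whole}. The mean total duration of the experiments is polynomial too.

Without modulation the picture is very different, even if $\tau$ is measured exactly.

\begin{theorem}\label{lower}
Let $b$ be uniform on $\{A,T,C,G\}^M$, with $b_1,b_2$ revealed. Perform at most $\exp(M^{1/13})$ unzippings, each at a constant force which may depend on the previous results, and observe their rupture times. For every $\varepsilon>0$, uniformly over the strategies and the estimators $\hat b$,
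\[
\Pp\big(\#\{x:\hat b_x=b_x\}\ge(1/4+\varepsilon)M\big)\longrightarrow0\qquad(M\to\infty).
\]
\end{theorem}

So, for rupture data, the choice of the force makes the difference between a polynomial cost and a cost at least exponential in a power of $M$.

The reason is that opening and closing do not commute. The bits $Z$ give access to all products of $O(\log M)$ opening and closing operators. Suitable linear combinations of these products recognise the $O(\log M)$ bases preceding a given site, and act as a detector of the fork at that site. The main work is to construct these detectors. They depend on $b$ and appear only in the proof, where they show that a certain Hankel matrix is well conditioned.

The reconstruction from a Hankel matrix goes back to Ho and Kalman \cite{HK}, and to Isidori \cite{Isi} for bilinear systems. It is the basis of spectral learning of hidden Markov models \cite{HKZ}. Windows of logarithmic length are used in that setting in \cite{SKLV}, under hypotheses on the transitions and on the symbols emitted at every step. In our problem nothing is emitted before the end. The idea of locating a position in a random string by a logarithmic window is familiar from trace reconstruction \cite{PZ}.

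Section \ref{sec2} proves Theorem \ref{main}, Section \ref{sec3} proves Theorem \ref{lower}, and Section \ref{sec4} discusses their limits. Throughout, $M$ is large, and $c,C$ are positive constants which depend only on the fixed parameters and may change from line to line.

\section{Prediction with a modulated force}\label{sec2}

We view $u\in\R^m$ as a column vector, or as a function extended by $u(M)=0$ and $u(y)=u(1)$ for $y\le1$. We put $\lambda_y=0$ for $y\notin[1,m]$. Define two $m\times m$ matrices by
\[
(Qu)(x)=\lambda_x\big(u(x+1)-u(x)\big),\qquad (Vu)(x)=u(x-1),\qquad 1\le x\le m.
\]
The generator of the fork killed at $M$, with closing rate $\mu$, is $\cL_\mu=Q+\mu(V-I)$. We shall use the identities
\begin{equation}\label{QV}
(QVu)(y)=\lambda_y\big(u(y)-u(y-1)\big)\quad(y\le m-1),\qquad (QVu)(m)=-\lambda_mu(m-1).
\end{equation}
Let $\delta_x$ be the canonical column vectors. For $2\le y\le m$, let $\nabla_y$ be the row vector such that $\nabla_yu=u(y)-u(y-1)$. The symbol $\|\cdot\|_\infty$ denotes the sup norm and the associated matrix norm, and $\|\cdot\|$ is the spectral norm.

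The first and last steps of the experiment are described by a row vector $\nu$ and a column vector $h$. At the constant force $f$, let $\nu(x)$ be the probability that the fork is at $x$ at time $\sigma$. Let $h(x)$ be the probability that $\tau>\sigma'$ for a fork started from $x$.

\begin{lemma}\label{basic}
For every $\mu\ge0$, the matrix $G_\mu=(-\cL_\mu)^{-1}$ is given by
\begin{equation}\label{green}
G_\mu(x,y)=\sum_{z=\max(x,y)}^m\frac{\mu^{z-y}}{\lambda_y\cdots\lambda_z}.
\end{equation}
If $\bar\tau(b)\le M^a$, then $\nu(x)\ge cM^{-a}$ and $|\nabla_yh|\ge cM^{-a}$ for all $1\le x\le m$ and $2\le y\le m$.
\end{lemma}

\begin{proof}
With $\partial_x=u(x)-u(x+1)$ and $\partial_0=0$, the equation $-\cL_\mu u=\delta_y$ reads $\lambda_x\partial_x-\mu\partial_{x-1}=\un_{x=y}$. This gives \eqref{green}.

Let $q=M^{-a}$. By Jensen's inequality, the rupture precedes an independent exponential clock of rate $q$ with probability at least $e^{-q\bar\tau(b)}\ge e^{-1}$. So the fork reaches $x$ before the clock rings with probability at least $e^{-1}$, and $1-h(y)\ge e^{-1}$. From any site, the clock rings before the next jump with probability at least $q/(q+\lambda_{\max}+r)\ge cq$. The bound on $\nu(x)$ follows. Finally, by the strong Markov property, $h(y-1)-h(y)$ is the product of $1-h(y)$ and the probability that the clock rings before a fork started from $y-1$ reaches $y$.
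\end{proof}

\subsection{From the bits to the words}

A \emph{word} of length $L$ is a product of $L$ factors, each equal to $Q$ or $V$. The empty word is $I$.

\begin{proposition}\label{words}
Let $\kappa\ge1$, $L\le\kappa\log M$ and $n=2L+1$. There is $C=C(\kappa)$ such that, for every $b$, $M^C$ modulated unzippings give estimates of the numbers $\nu wh$, for all words $w$ of length at most $L$. With probability at least $1-1/(2M)$, all the errors are at most $M^{-\kappa}$. The estimates are computed in polynomial time.
\end{proposition}

\begin{proof}
Since $\mu\ne\mu'$, the matrices $Q$ and $V$ are fixed linear combinations of $I,\cL_\mu,\cL_{\mu'}$. It is therefore enough to estimate $\nu wh$ within $\varepsilon=M^{-\kappa}C^{-L}$, for all products $w$ of at most $L$ factors $\cL_\mu$ or $\cL_{\mu'}$.

For $t=(t_1,\dots,t_n)$ we have
\[
F(t):=\Pp(Z=1\mid b,t)=\nu\,\Gamma_1(t_1)\cdots\Gamma_n(t_n)\,h,
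\]
where $\Gamma_j(t_j)$ is the transition matrix of stage $j$. For odd $j$ it is $e^{t_j\cL_\mu}$. For even $j$ it is
\[
\sum_{k\ge0}t_j^k\int_{0<s_1<\dots<s_k<1}\cL_{\mu(\varphi(s_1))}\cdots\cL_{\mu(\varphi(s_k))}\,ds.
\]
In both cases the constant term is $I$, and the coefficient of $t_j^k$ has sup norm at most $\rho^k/k!$, where $\rho=2(\lambda_{\max}+r)$. The coefficient of $t_j$ is $\cL_\mu$ for odd $j$ and $\cL_{\mu'}$ for even $j$.

For $S\subset\{1,\dots,n\}$, let $c_S(\cdot)$ denote the coefficient of $\prod_{j\in S}t_j$ in a power series. Each product $w$ is a subsequence of the alternating product $\cL_\mu\cL_{\mu'}\cL_\mu\cdots$ of length $n$. Hence $\nu wh=c_S(F)$ for some $S$.

Let $P_k$ be the orthonormal Legendre polynomials for the uniform law on $[\Delta,2\Delta]$. They satisfy $|P_k|\le\sqrt{2k+1}\le2^k$ on this interval, and $|P_k(0)|,|P_k'(0)|\le C^k$. For a multi-index $\mathbf k$, put $P_{\mathbf k}(t)=\prod_jP_{k_j}(t_j)$. For an integer $N\ge n$, let
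\[
U_S=\sum_{|\mathbf k|\le N}c_S(P_{\mathbf k})P_{\mathbf k}.
\]
The sum has at most $4^N$ terms, so $|U_S|\le C_1^N$ on $[\Delta,2\Delta]^n$, for a constant $C_1\ge1$. By orthonormality, $\E[P(t)U_S(t)]=c_S(P)$ for every polynomial $P$ of total degree at most $N$. On the cube, the homogeneous part of degree $k$ of $F$ is bounded by $(2\rho\Delta n)^k/k!$. Using $\sum_{k>N}y^k/k!\le v^{-N}e^{vy}$ with $v=eC_1$, we obtain
\[
\big|\E[ZU_S(t)\mid b]-c_S(F)\big|\le C_1^N\sum_{k>N}\frac{(2\rho\Delta n)^k}{k!}\le\exp(-N+2eC_1\rho\Delta n).
\]
This is at most $\varepsilon/2$ for some $N=O(\log M)$. Then $|ZU_S|\le M^C$, and there are at most $2^n\le M^C$ sets $S$. We estimate $c_S(F)$ by the empirical mean of $ZU_S(t)$, and conclude by Hoeffding's inequality and a union bound.
\end{proof}

No short pulse is used here. The Taylor coefficients of $F$ at $0$ are extrapolated from durations in $[\Delta,2\Delta]$. The cost is exponential in the number of stages, and so polynomial in $M$.

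\subsection{Isolating one site}

Call a matrix \emph{short} if it is a linear combination of words of length at most $C\log M$, with coefficients whose absolute values sum to at most $M^C$. The coefficients may depend on $b$. The constant $C$ will always be independent of $M$, of $b$ and of the site considered.

\begin{proposition}\label{probe}
Assume (H2) and (H3). There is an integer $\ell=O(\log M)$ such that the following holds with probability at least $1-M^{-2}$ over $b$. For every $x\in[\ell+2,m]$ there is a short matrix $T_x$ such that
\begin{enumerate}
\item[(i)] $\|T_x-\delta_x\nabla_{x-\ell}\|_\infty\le M^{-a-2}$;
\item[(ii)] for every $u$, the function $T_xu$ vanishes on $[1,\ell+1]$ and depends only on the values of $u$ on $[1,m-\ell]$. It is zero if $u$ is constant on $[1,m]$.
\end{enumerate}
\end{proposition}

We build $T_x$ as a product of filters, each matched to one block of bases. By \eqref{QV}, a filter always comes with a discrete derivative, which splits every path in two. We deal with this in two ways. Each filter vanishes exactly at the two neighbours of the correct position, so that no path enters or leaves the correct one. Elsewhere it is small enough, on average, to compensate for the splitting.

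\begin{proof}
Let $k$ be a large constant, chosen in Step 4. Put $s=\lceil(a+6)\log M\rceil$ and $\ell=sk$. Fix $x\in[\ell+2,m]$, and define
\[
x_j=x-jk\quad(0\le j\le s),\qquad I_j=\{x_j,\dots,x_{j-1}-1\}\quad(1\le j\le s).
\]

\emph{Step 1: correlations.} Call $B_z=(b_z,b_{z+1})$ a \emph{free pair} if $z\in(p+2)\Z\cap[1,m]$. Let $\cF$ be generated by the bases outside the free pairs. By (H3), the law of $b$ is a product of factors in $[\eta,1]$. No factor involves two free pairs, and each free pair appears in at most $p+2$ factors. So, given $\cF$, the $B_z$ are independent, with laws $\pi_z\ge\eta^{p+2}/16$.

By (H2), there is a $4\times4$ array $\gamma$ with zero row sums and zero column sums such that $\sum_{\alpha,\alpha'}\gamma(\alpha,\alpha')\lambda(\alpha,\alpha')=1$. Put $\theta_z=\gamma(B_z)/\pi_z(B_z)$, so that $|\theta_z|\le C$. For $d\ne0$, the rate $\lambda_{z+d}$ depends on at most one of $b_z,b_{z+1}$. Integrating first over $B_z$, we get
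\[
\E[\theta_z\lambda_{z+d}\mid\cF]=\un_{d=0}\qquad(d\in\Z).
\]
Let $J_j$ be the set of $z\in(p+2)\Z$ with $[z-2,z+3]\cap\Z\subset I_j$. For $k$ large, $|J_j|\ge k/(2p+4)$. Define
\[
\chi_j(d)=\frac1{|J_j|}\sum_{z\in J_j}\theta_z\lambda_{z+d},\qquad \xi_j(d)=\chi_j(d)-\un_{d=0}.
\]
Given $\cF$, the variable $\xi_j(d)$ is an average of bounded centred terms. Each term involves at most two free pairs, and each free pair appears in at most two terms. Thus only $O(|J_j|^2)$ terms in the expansion of the fourth moment are non-zero, and
\begin{equation}\label{four}
\E[\xi_j(d)^4\mid\cF]^{1/4}\le Ck^{-1/2},
\end{equation}
with $C$ independent of $k$, $j$ and $d$.

\emph{Step 2: the filters.} Call $j$ \emph{good} if $|\xi_j(i)|\le1/6$ for all $|i|\le2$, and \emph{bad} otherwise. If $j$ is good, the $3\times3$ matrix $(\chi_j(d+i))_{|d|,|i|\le1}$ is within $1/2$ of a permutation matrix in $\ell^1$ operator norm. So there are $c_{-1},c_0,c_1$ with $\sum_i|c_i|\le2$ such that $\psi_j(d):=\sum_ic_i\chi_j(d+i)$ satisfies
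\begin{equation}\label{exact}
\psi_j(0)=1,\qquad\psi_j(-1)=\psi_j(1)=0.
\end{equation}
By construction, $\psi_j(d)=\sum_{z\in I_j}w_z\lambda_{z+d}$ for some coefficients with $\sum_z|w_z|\le C$. Put
\[
D_j=\sum_{z\in I_j}w_z\,V^{x_{j-1}-z}\,(QV)\,V^{z-x_j}.
\]
The first exponent is at least $1$, so only the first identity of \eqref{QV} is involved. It gives, for all $y\le m$,
\begin{equation}\label{gate}
(D_ju)(y)=\psi_j(y-x_{j-1})\,\big(u(y-k)-u(y-k-1)\big).
\end{equation}
If $j$ is bad, put $D_j=V^k$. Finally let $T_x=D_1\cdots D_s$. Its words have length at most $s(k+2)$ and its coefficients have total size at most $C^s$, so it is short.

\emph{Step 3: expansion in paths.} By \eqref{gate}, $(T_xu)(y)$ is a sum over paths $d_0=y-x$, $d_j=d_{j-1}-\epsilon_j$, of a weight times $u(x_s+d_s)$. At a good index, $\epsilon_j\in\{0,1\}$ and the weight receives the factor $(-1)^{\epsilon_j}\psi_j(d_{j-1})$. At a bad index, $\epsilon_j=0$ and the factor is $1$. Define
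\[
W_j(d)=6\sum_{|i|\le2}|\xi_j(i)|+2\sum_{|i|\le1}|\xi_j(d+i)|,\qquad
\Xi_x=\sum_{d_0=1-x}^{m-x}\ \sum_{\epsilon\in\{0,1\}^s}\ \prod_{j=1}^sW_j(d_{j-1}).
\]
If $j$ is bad, then $W_j(d)\ge1$ for all $d$. If $j$ is good and $|d|\ge2$, then $|\psi_j(d)|\le W_j(d)$.

Suppose that $\Xi_x<1$. Then at least one index is good. Take a path of non-zero weight, and list the values of $d_{j-1}$ at the good indices $j$. Two consecutive values differ by at most $1$, and by \eqref{exact} none is $\pm1$. Hence either all of them are $0$, or all of them have modulus at least $2$. In the first case $y=x$, and only the last good index can have $\epsilon_j=1$. These two paths contribute exactly $u(x_s)-u(x_s-1)$. The other paths have total absolute weight at most $\Xi_x$. Therefore
\[
\|T_x-\delta_x\nabla_{x-\ell}\|_\infty\le\Xi_x.
\]

Property (ii) also holds when $\Xi_x<1$. If $u$ is constant on $(-\infty,y]$, then $D_ju$ is constant on $(-\infty,y+k]$, within the domain $(-\infty,m]$. The new constant is zero if $j$ is good, and is unchanged if $j$ is bad. Starting from $y=1$ shows that $T_xu=0$ on $[1,\ell+1]$, and starting from $y=m$ shows that $T_x$ kills constants. Moreover, every path ends at $x_s+d_s\le m-\ell$.

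\emph{Step 4: the mean of $\Xi_x$.} We use Finner's inequality \cite{Fin} in the following form. If $W_1,\dots,W_s\ge0$ are functions of independent variables, and each variable is an argument of at most four of them, then $\E\prod_jW_j\le\prod_j(\E W_j^4)^{1/4}$.

Fix $d_0$ and $\epsilon$. Given $\cF$, the variable $W_j(d_{j-1})$ depends only on the bases in $I_j\cup(I_j+d_{j-1})$. The intervals $I_j$ are disjoint. The intervals $I_j+d_{j-1}$ are disjoint too, since $I_{j+1}$ lies to the left of $I_j$ and $d_j\le d_{j-1}$. So each free pair is an argument of at most four factors. With \eqref{four}, this gives
\[
\E\,\Xi_x\le m\,(2C_0k^{-1/2})^s,
\]
where $C_0$ does not depend on $k$. Choose $k$ such that $2C_0k^{-1/2}\le e^{-1}$. Then $\E\,\Xi_x\le M^{-a-5}$. By Markov's inequality, $\Xi_x\le M^{-a-2}$ for all $x$, with probability at least $1-M^{-2}$.
\end{proof}

We next remove the error in (i), and reach the sites near the two ends.

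\begin{proposition}\label{span}
Suppose that $\bar\tau(b)\le M^a$ and that the conclusion of Proposition \ref{probe} holds. Then for every $x\in[1,m]$ there are short matrices $E_x,E_x'$ such that
\[
E_xh=\delta_x,\qquad \nu E_x'=\delta_x^{\top}.
\]
\end{proposition}

\begin{proof}
For $x\in[\ell+2,m]$, the vector $T_xh/(\nabla_{x-\ell}h)$ is supported on $[\ell+2,m]$. By Lemma \ref{basic}, its entries differ from those of $\delta_x$ by at most $CM^{-2}\le1/(2m)$. These vectors thus form a square matrix within $1/2$ of the identity in $\ell^1$ operator norm. Inverting it gives $E_x$ for $x\ge\ell+2$. For the other sites we apply, at most $\ell+1$ times, the identity
\[
(Q+\lambda_xI)\delta_x=\lambda_{x-1}\delta_{x-1}\qquad(2\le x\le m).
\]
This adds $O(\log M)$ to the lengths and multiplies the total size of the coefficients by at most $C^{\ell+1}$.

A row vector with zero sum, supported on $[1,y]$, is a combination of $\nabla_2,\dots,\nabla_y$ with coefficients bounded by its $\ell^1$ norm. By (i), (ii) and Lemma \ref{basic}, the row $\nu T_x/\nu(x)-\nabla_{x-\ell}$ has zero sum, is supported on $[1,m-\ell]$, and has $\ell^1$ norm at most $1/(2m)$. The same inversion shows that $\nabla_2,\dots,\nabla_{m-\ell}$ are of the form $\nu E$ with $E$ short. We reach the remaining $\nabla_y$ by at most $\ell$ uses of
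\[
\nabla_y(Q+\lambda_{y-1}I)=\lambda_y\nabla_{y+1}\qquad(2\le y\le m-1).
\]
Finally, the total mass $|\nu|$ is at least $cM^{-a}$, and $\delta_x^\top-\nu/|\nu|$ has zero sum and $\ell^1$ norm at most $2$.
\end{proof}

\subsection{Reading the whole molecule}\label{whole}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a molecule which satisfies the assumptions of Proposition \ref{span}. Let $L_0=O(\log M)$ be a deterministic bound on the lengths of the words in $E_x$ and $E_x'$. Let $\cO$ be the matrix with rows $\nu w$, and $\cC$ the matrix with columns $wh$, where $w$ runs over the words of length at most $L_0$. Their dimensions and norms are at most $M^C$. By Proposition \ref{span}, $\cO$ has a left inverse and $\cC$ has a right inverse, of norm at most $M^C$. So both have rank $m$, and their Moore--Penrose inverses satisfy $\|\cO^+\|,\|\cC^+\|\le M^C$.

\emph{Exact data.} For $w\in\{I,Q,V,QV\}$, let $H_w=\cO w\,\cC$. Its entries are numbers $\nu w'h$ with $w'$ of length at most $2L_0+2$. Since $H_I^+=\cC^+\cO^+$, we have
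\[
X_w:=H_wH_I^+=\cO w\,\cO^+ .
\]
For $1\le j\le m-1$, put
\[
Y_j:=X_V^{j-1}(X_I-X_V)=\cO\,V^{j-1}(I-V)\,\cO^+ .
\]
The range of $V^{j-1}(I-V)$ is the space $F_j$ of functions vanishing on $[1,j]$. Each $v\in F_j$ has a preimage of sup norm at most $m\|v\|_\infty$. Hence $Y_j$ has range $\cO F_j$ and rank $m-j$, and $\|Y_j^+\|\le M^C$. The matrix $Y_jY_j^+$ is the orthogonal projection on $\cO F_j$.

By \eqref{QV}, the matrix $QV$ is lower triangular with diagonal $(0,\lambda_2,\dots,\lambda_{m-1},0)$. In particular it preserves $F_j$, and so
\begin{equation}\label{traces}
\tr\big(Y_jY_j^+X_{QV}\big)=\sum_{x=j+1}^{m-1}\lambda_x,\qquad \tr X_Q=-\sum_{x=1}^m\lambda_x .
\end{equation}
As $\lambda_1$ is known, these traces give all the rates.

\emph{Estimated data.} Apply Proposition \ref{words} with $L=2L_0+2$ and a large $\kappa$. We evaluate \eqref{traces} with the estimated matrices $H_w$. Before taking a pseudo-inverse, we truncate the singular value decomposition at the known rank, which is $m$ for $H_I$ and $m-j$ for $Y_j$.

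Two perturbation bounds control the errors. First, Wedin \cite{Wed} proved that $\|Y^+-\tilde Y^+\|\le2\|Y^+\|\|\tilde Y^+\|\|Y-\tilde Y\|$ for matrices of equal rank. So, if $\|\hat Y-Y\|\le\varepsilon\le1/(4\|Y^+\|)$, the pseudo-inverse of the truncation of $\hat Y$ is within $6\varepsilon\|Y^+\|^2$ of $Y^+$. Second, $V$ is stochastic, so $B:=\sup_{j\ge0}\|X_V^j\|\le M^C$. If $\|\hat X_V-X_V\|\le\varepsilon$, expanding the power gives
\[
\|\hat X_V^j-X_V^j\|\le B\big((1+B\varepsilon)^j-1\big)\le2jB^2\varepsilon\qquad\text{when }jB\varepsilon\le1.
\]
Consequently each rate is estimated within $M^{C-\kappa}$, where $C$ does not depend on $\kappa$. Take $\kappa\ge C+1$, and round each estimate to the nearest value of $\lambda(\cdot,\cdot)$. For $M$ large this returns $\lambda_1,\dots,\lambda_m$ exactly, and (H1) then gives the bases one after the other. The probability of failure is at most $\Pp(\bar\tau(b)>M^a)+M^{-2}+1/(2M)$.
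\end{proof}

We now check the two claims made about the force. By \eqref{green},
\[
\bar\tau(b)=\sum_{1\le y\le z\le m}\frac{\mu^{z-y}}{\lambda_y\cdots\lambda_z}.
\]
If $\mu\le\lambda_{\min}$, this is at most $M^2/\lambda_{\min}\le M^3$. Suppose next that the bases are i.i.d., that $\mu>0$, and that $g_1(f)>\E g_0(b_1,b_2)$. This is the condition $\E\log(\mu/\lambda_1)<0$, familiar from random walks in random environment \cite{Sol}. Choose $\kappa\in(0,1]$ with $\E(\mu/\lambda_1)^{2\kappa}\le1$. Separating even and odd sites by the Cauchy--Schwarz inequality gives $\E\prod_{x=y}^z(\mu/\lambda_x)^\kappa\le1$. Hence $\E\,\bar\tau(b)^\kappa\le\mu^{-\kappa}M^2$, and $\Pp(\bar\tau(b)>M^{4/\kappa})=O(M^{-2})$.

\section{What constant forces cannot reveal}\label{sec3}

In this section $\mu\in[0,r]$ is an arbitrary constant closing rate, and $N=\lceil M^{1/12}\rceil$. We use the following classical theorem \cite{Kei,Fill}. The time for a birth and death process to go from its lowest state to an absorbing top state is a sum of independent exponential variables, whose rates are the eigenvalues of minus the killed generator. (For $\mu=0$ this is obvious.) Thus $\tau$ is a sum of $m$ independent exponentials whose means $v_1\ge\dots\ge v_m>0$ are the eigenvalues of $G_\mu$. Put
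\[
S_j^b(\mu)=\sum_{l=1}^mv_l^j=\tr G_\mu^j .
\]
By \eqref{green}, this is a polynomial in $\mu$ with non-negative coefficients and degree at most $jm$.

We show that the first few power sums almost determine the law of $\tau$, and that they take few distinguishable values. Covering by moment matching is in the spirit of \cite{DP}. The polynomial identity in the next proof is the usual one behind error bounds for Gaussian quadrature.

\begin{lemma}\label{moments}
Let $\tau,\tau'$ be sums of $m$ independent exponentials, with means $(v_l)$ and $(v_l')$. Suppose that the power sums of the means satisfy $|S_j-S_j'|\le e^{-4N^2}S_j$ for $1\le j\le4N+1$. Then, for $M$ large, the total variation distance between the laws of $\tau$ and $\tau'$ is at most $e^{-N/40}$.
\end{lemma}

\begin{proof}
Order the means decreasingly and rescale time so that $v_1=1$. Then $1\le S_j\le m$, $S_1'\le2m$ and $v_1'\ge1/(2m)$. Let
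\[
\Phi(\omega)=\E e^{-\ii\omega\tau}=\prod_l\frac1{1+\ii\omega v_l},\qquad
\Theta(\omega)=\ii\frac{d}{d\omega}\log\Phi(\omega)=\sum_l\frac{v_l}{1+\ii\omega v_l},
\]
and let $\tilde\Phi,\tilde\Theta$ be the same functions for $\tau'$. Put $\omega_*=\min(2^N,1/(2v_N))$.

Fix $0<\omega\le\omega_*$. Let $z_l=\omega v_l$ and $z_l'=\omega v_l'$. The set $\mathcal I=\{l:z_l>1/2\}$ has fewer than $N$ elements. Consider
\[
P(z)=(-\ii z)^N\prod_{l\in\mathcal I}\frac{1-z/z_l}{1-\ii/z_l}.
\]
It has degree at most $2N$, the moduli of its coefficients sum to at most $3^N$, and $P(\ii)=1$. It vanishes at $z_l$ for $l\in\mathcal I$, and $|P(z_l)|\le2^{-N}$ for $l\notin\mathcal I$. Since $P(\ii)=1$, we can write
\[
\frac1{1+\ii z}=P_1(z)+\frac{P(z)^2}{1+\ii z}
\]
with $P_1$ a polynomial. On the real line, $P_2=|P|^2$ is also a polynomial. Both $P_1$ and $P_2$ have degree at most $4N$, and the moduli of their coefficients sum to at most $4N(1+9^N)\le20^N$. The hypothesis therefore gives, for $k=1,2$,
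\[
\Big|\sum_lv_lP_k(z_l)-\sum_lv_l'P_k(z_l')\Big|\le20^N\,2^{4N^2}e^{-4N^2}m\le4^{-N}.
\]
As $\sum_lv_lP_2(z_l)\le m4^{-N}$, we deduce
\[
|\Theta(\omega)-\tilde\Theta(\omega)|\le4^{-N}+\sum_lv_lP_2(z_l)+\sum_lv_l'P_2(z_l')\le4m\,4^{-N}.
\]
By integration, $|\Phi-\tilde\Phi|\le4m2^{-N}$ on $[-\omega_*,\omega_*]$.

Whichever term defines $\omega_*$, we have $|\Phi(\omega_*)|\le(4/5)^{N/2}$. Both $|\Phi|$ and $|\tilde\Phi|$ decrease with $|\omega|$. So on the whole line
\[
|\Phi(\omega)-\tilde\Phi(\omega)|\le\min\big(e^{-N/10},\,3m/|\omega|\big).
\]
By Plancherel's identity, the squared $L^2$ distance between the two densities is at most $2me^{-N/10}$. Apply the Cauchy--Schwarz inequality on $[0,e^{N/30}]$ and Markov's inequality beyond. The $L^1$ distance is at most $(\sqrt{2m}+3m)e^{-N/30}\le e^{-N/40}$.
\end{proof}

\begin{lemma}\label{cover}
The $4^M$ molecules can be split into at most $\exp(CM^{23/24})$ classes such that any $b,b'$ in the same class satisfy
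\[
|S_j^b(\mu)-S_j^{b'}(\mu)|\le e^{-4N^2}S_j^b(\mu)\qquad\text{for all }1\le j\le4N+1\text{ and }\mu\in[0,r].
\]
\end{lemma}

\begin{proof}
Fix $b$ and $j$, and write $S(\mu)=S_j^b(\mu)=\sum_{i=0}^Bc_i\mu^i$, with $B=5NM$ and $c_i\ge0$. Put $\delta=e^{-5N^2}$ and $\mu_0=e^{-6N^2}$.

\emph{Small closing rates.} At $\mu_1=\lambda_{\min}/2$, the entries of $G_{\mu_1}$ are at most $2/\lambda_{\min}$, so $S(\mu_1)\le(Cm)^j$. Also $S(0)\ge\lambda_{\max}^{-j}$. For $\mu\le\mu_0$, convexity gives
\[
0\le S(\mu)-S(0)\le(\mu_0/\mu_1)S(\mu_1)\le\delta S(0).
\]
It is thus enough to approximate $S$ on $[\mu_0,r]$, with relative error $O(\delta)$, by a member of a small fixed family.

\emph{A sparse approximation.} The function $\Psi(u)=\log S(e^u)$ is convex, with $0\le\Psi'\le B$. Cover $[\log\mu_0,\log r]$ by a grid of step $\zeta=N^2B^{-1/2}$, with at most $7\sqrt B$ points. At a grid point $u$, put
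\[
\vartheta_u=\Psi'(u+2\zeta)-\Psi'(u-2\zeta),\qquad n_u=\lceil3\zeta\vartheta_u+8N^2\rceil.
\]
Let $X$ be a random variable with $\Pp(X=i-\Psi'(u))=c_ie^{iu}/S(e^u)$. It is centred, and
\[
S(e^{u+v})=S(e^u)\,e^{v\Psi'(u)}\,\E e^{vX},\qquad \E e^{\pm2\zeta X}\le e^{2\zeta\vartheta_u}.
\]
For $|v|\le\zeta$, we have $\E e^{vX}\ge1$ by Jensen's inequality, and
\begin{equation}\label{taylor}
\Big|\E e^{vX}-\sum_{k<n_u}\frac{v^k\,\E X^k}{k!}\Big|\le2^{-n_u}\big(\E e^{2\zeta X}+\E e^{-2\zeta X}\big)\le\delta .
\end{equation}
Now consider, at every grid point, the following linear forms in $(c_i)$, with $\Psi'(u)$ held fixed:
\[
\sum_ic_ie^{iu}\big(i-\Psi'(u)\big)^k\quad(0\le k<n_u),\qquad\sum_ic_ie^{i(u\pm2\zeta)}.
\]
Since $\sum_u\vartheta_u\le4B$, there are at most $CN^2\sqrt B$ of them. By Carath\'eodory's theorem for cones, some vector $(\tilde c_i)_{0\le i\le B}$ with non-negative entries, at most $CN^2\sqrt B$ of them non-zero, gives the same values to all these forms. For the polynomial $\tilde S=\sum_i\tilde c_i\mu^i$, the bound \eqref{taylor} holds with the same Taylor polynomial. Hence $|\tilde S-S|\le2\delta S$ on $[\mu_0,r]$.

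\emph{Counting.} By \eqref{green}, $S(r)\le C^{NM}$, so $\tilde c_i\le2S(r)r^{-i}\le e^{M^2}$. Delete the coefficients smaller than $e^{-M^2}$, whose total contribution on $[0,r]$ is less than $\delta S(0)$. Round the others down to integer powers of $1+\delta$. The result approximates $S$ on $[\mu_0,r]$ with relative error $O(\delta)$. Each of its monomials, degree and coefficient included, is one of at most $e^{6N^2}$ possibilities.

We classify the molecules by their $4N+1$ rounded polynomials. The logarithm of the number of classes is at most $CN\cdot N^2\sqrt B\cdot N^2\le CM^{23/24}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Refine the classes of Lemma \ref{cover} according to $(b_1,b_2)$, and choose a representative $b^*$ in each class. By Lemma \ref{moments}, at every constant force, the rupture times of $b$ and of its representative can be coupled to agree with probability at least $1-e^{-N/40}$. Coupling the $R$ unzippings one after the other, we see that the laws of $\hat b$ under $b$ and under $b^*$ are within $Re^{-N/40}$ in total variation. This holds for adaptive and randomised strategies.

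By Hoeffding's inequality, a given sequence agrees in at least $(1/4+\varepsilon)M$ places with at most $4^Me^{-2\varepsilon^2M}$ molecules. Summing over the classes, the probability in the theorem is at most
\[
Re^{-N/40}+\exp\big(CM^{23/24}-2\varepsilon^2M\big),
\]
which tends to $0$ for $R\le\exp(M^{1/13})$.
\end{proof}

\section{Limits and possible improvements}\label{sec4}

\paragraph{The exponent.} The constant $K$ given by our proof is very large, and Theorem \ref{main} is not a practical protocol. It shows that, within this model, a lack of resolution on the position of the fork costs at most a polynomial in $M$. A uniform molecule contains $2M$ bits, so one-bit experiments must number at least a constant times $M$. The best exponent is open, as is the best power of $M$ in Theorem \ref{lower}.

\paragraph{The model.} We used two features of the dynamics: the closing rate does not depend on the bases, and it is a known function of the applied force. The numerical values of the energies enter the estimator only through $\lambda_1$, the choice of the constants and the final rounding. Before that rounding, the method measures every rate $\lambda_x$ within $1/M$.

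\paragraph{Repeats.} The filters need some randomness in every long window of the molecule. We prove nothing for a fixed molecule with long exact repeats. The recent quasipolynomial bound for worst-case trace reconstruction \cite{BVW} raises the question whether a modulated force can read such molecules with quasipolynomially many unzippings.

\end{document}
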